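# Shortest Confidence Intervals for the Treatment Effect on a Longitudinal Surrogate without a Model for the Terminal Event

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials in chronic kidney disease often judge a treatment by its effect on the slope of glomerular filtration rate (GFR), whose measurement stops at death or kidney failure. Joint models, including semiparametric ones, correct for this by restricting how the terminal event depends on the marker and the treatment. We remove every such restriction and determine exactly how much precision remains. Assuming only randomization and an additive treatment effect at scheduled visits, we construct a confidence interval with finite sample coverage for every marker distribution and every termination mechanism. It converges to the sharp identified interval. Our main result is the efficiency bound for this problem. Events may be arbitrarily frequent in a risk zone of marker histories, while elsewhere their probability tends to zero at any rate. The minimax length of an equal-tailed interval is then obtained by Winsorizing the likelihood score backwards through the visits. The proposed interval attains this length, including the constant, without knowledge of the marker distribution, the risk zone or the event rates. In particular, root-$n$ inference is possible with no model for the terminal event even when most patients experience it.

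*Keywords*: clinical trial; efficiency bound; informative termination; longitudinal outcome; randomization test; surrogate; Winsorization

## 1 Introduction

Clinical events in chronic kidney disease (CKD) take years to accumulate, and many randomized trials therefore use the slope of glomerular filtration rate (GFR) as a surrogate endpoint (Inker et al., 2023). A patient's GFR series ends at death or kidney failure. Both events are related to GFR and may be affected by treatment, so the patients who remain in the two arms are not comparable.

The usual remedy is a shared parameter model (Vonesh et al., 2006, 2019). Wang, Zhou, Parast & Greene (2024) recently proposed a semiparametric joint model (SJM) in which the individual trajectories, and their association with the event time, have no specified form. As in artificial censoring (Lin et al., 1996), the method requires that association to be the same in both arms after a change of time scale. This can fail when GFR itself brings about kidney failure (Remark 1). Those authors close by calling for methods that combine robustness with efficiency. Their work thus raises a basic question: how precisely can the effect on the marker be estimated if the termination mechanism is entirely unspecified?

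Several literatures answer parts of this question. Horowitz & Manski (2000), Zhang & Rubin (2003) and Lee (2009) bound treatment effects on an outcome that may be missing. Li et al. (2025) and Chang & Yu (2026) give randomization tests under attrition. Ma et al. (2024) obtain minimax rates for means under contamination by nonignorable missingness. Exact minimax confidence limits were found for gross errors around a parametric model by Huber (1968) and Rieder (1980). Donoho (1994) and Armstrong & Kolesár (2021) treat biases that lie in a known convex set. In our problem the marker distribution and the set of possible biases are both unknown, and an incomplete record still reveals part of a trajectory. To our knowledge, no efficiency bound or efficient procedure is available for it.

In this paper we provide both. We keep the longitudinal model of Wang et al. (2024) and discard their model for the event. Theorem 1 shows that one interval is valid in finite samples and asymptotically sharp. Theorem 2, the main result, gives the shortest attainable length and shows that the same interval attains it. For linear mixed models the optimal estimating function is a nested sequence of Huber functions, one for each visit.

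## 2 Inference for the Longitudinal Outcome with an Unrestricted Terminal Event

### 2.1 Notation and Model

Visits are scheduled at times $0=t_0<\dots<t_K$. Let $Y_0\in\mathbb R^d$ contain the variables measured before randomization, and let $Y_k$ be the marker at visit $k\ge1$. Write $Y=(Y_0,\dots,Y_K)$ and $\bar Y_k=(Y_0,\dots,Y_k)$. The treatment indicator $A$ has known probabilities $P(A=a)=\pi_a>0$, $a=0,1$, and we put $\sigma^2=1/(\pi_0\pi_1)$. Let $L\in\{0,\dots,K\}$ be the last visit before a terminal event or censoring. We observe $n$ independent copies of $(A,L,\bar Y_L)$. The model is

$$Y=W+A\Phi\beta,\qquad W\text{ independent of }A. \tag{1}$$

The matrix $\Phi$ is known. Its baseline rows are zero and its row for visit $k$ is $\phi_k^{\sf T}$. The law of $W$ is arbitrary, and so is the conditional law of $L$ given $(W,A)$. The parameter $\beta$ lies in a compact set $\mathcal B\subset\mathbb R^p$, and the target is $\theta=\gamma^{\sf T}\beta$ for a given $\gamma\ne0$. Taking $\phi_k=t_k$ gives a slope effect. Other choices give acute and chronic slopes, splines, or a separate effect at each visit.

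**Remark 1.** At scheduled visits the SJM implies (1). It also imposes a Cox model for the event time $D$, and uses that the Cox residual and the latent trajectory are jointly independent of $A$. To see that this is restrictive, let the marker be $v_0-(v_1-\beta A)t$, where $(v_0,v_1)$ has a density, $v_0>15$ and $v_1>\beta>0$. Let failure occur when the marker reaches 15. The potential failure times satisfy $1/D_0-1/D_1=\beta/(v_0-15)$. The SJM would force $D_1$ to be a function of $D_0$, which it is not. Model (1) holds.

**Remark 2.** Model (1) needs only that the marker laws in the two arms differ by a shift. At $\beta=0$ it says that treatment affects nothing but the length of the record. Recording event times and causes does not alter our lower bounds, since any conditional law for them given $(A,L,\bar Y_L)$ can be attached to each of the laws being compared.

### 2.2 Estimation

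A *summary* is a measurable function $\psi(w)$ of a complete trajectory, together with measurable brackets

$$\ell_0(\bar w_0)\le\dots\le\ell_K(w)=\psi(w)=u_K(w)\le\dots\le u_0(\bar w_0).$$

For a candidate value $b$, subtract $A_i\Phi b$ from the record of patient $i$ and evaluate $\ell_{L_i}$ and $u_{L_i}$ there. Let $\psi_i^-(b)$ be the lower bracket for a treated patient and the upper bracket for a control. Let $\psi_i^+(b)$ be the other bracket. With $S_i=\sigma^2(A_i-\pi_1)$, define

$$U^\pm(b)=\operatorname{ave}_i S_i\psi_i^\pm(b),\qquad \widehat B(b)=\{U^+(b)-U^-(b)\}/2,$$

where the average is over the sample in use. For every termination mechanism,

$$U^-(b)\le U^\circ(b):=\operatorname{ave}_i S_i\psi(Y_i-A_i\Phi b)\le U^+(b), \tag{2}$$

and $U^\circ(\beta)$ has mean zero.

We use a fixed countable dictionary of summaries. Call a function *elementary* if it is continuous, compactly supported and piecewise multilinear on a dyadic grid, with rational values at the nodes. Take elementary functions $m_k(\bar w_k)$ and $\nu_k(\bar w_k)\ge0$, with $\nu_K=0$. Let $\Pi_k$ clip a number to $[m_k-\nu_k,m_k+\nu_k]$, and set

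$$\ell_k=\Pi_0\circ\dots\circ\Pi_{k-1}(m_k-\nu_k),\qquad u_k=\Pi_0\circ\dots\circ\Pi_{k-1}(m_k+\nu_k). \tag{3}$$

Rescale each such summary so that its brackets are 1-Lipschitz and bounded by 1, using the same factor for a summary and its negative. Enumerate the results as $\psi_1,\psi_2,\dots$. For $\lambda\ge0$, the summary $\psi_\lambda=\sum_j\lambda_j\psi_j$ has the corresponding sums as brackets. A subscript $j$ or $\lambda$ on any quantity indicates the summary used.

Fix $\alpha\in(0,1/2)$ and let $z$ be the upper $\alpha$ quantile of the standard normal law. Put $m=\lceil n^{3/4}\rceil$, $\epsilon=n^{-1/4}$ and $J=\lceil\log n\rceil$.

*Step 1 (localize).* Using all patients, form

$$\widehat{\mathcal B}=\{b\in\mathcal B:\ U_j^-(b)\le\sigma^2(\log n/n)^{1/2}\text{ for all }j\le n\}.$$

*Step 2 (choose a summary).* Use only the first $m$ patients, the pilot sample. Apply Step 1 to them, with $m$ in place of $n$. Let $\tilde\beta$ be the lexicographically smallest point of the resulting set, or of $\mathcal B$ if that set is empty.

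Call a patient *unresolved* for $\psi_j$ if the two brackets differ for some $b$ with $|b-\tilde\beta|\le\epsilon$. Retain those $j\le J$ for which the unresolved fraction is at most $\epsilon$. Let $\widehat\Gamma_j$ have coordinates $\{U_j^-(\tilde\beta-\epsilon e_l)-U_j^-(\tilde\beta)\}/\epsilon$, where $e_1,\dots,e_p$ are the unit vectors. Let $\widehat V_\lambda=\operatorname{ave}_i\psi_{\lambda,i}^-(\tilde\beta)^2$. Over $\lambda\ge0$ supported on the retained indices, solve the convex program

$$\text{minimize }\ \widehat B_\lambda(\tilde\beta)+z\sigma(\widehat V_\lambda/n)^{1/2}\quad\text{subject to }\ \sum_j\lambda_j\widehat\Gamma_j=\gamma,\quad\sum_j\lambda_j\le J. \tag{4}$$

Let $\hat\lambda$ be the solution of least norm, or zero if (4) is infeasible.

*Step 3 (invert two tests).* Apply $\psi_{\hat\lambda}$ to the other $n-m$ patients, the main sample. Let the $S_i^*$ come from a fresh randomization, and let $P^*$ denote probability with the data held fixed. Define

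$$p^-(b)=P^*\Big\{\sum_i(S_i^*-S_i)\psi_i^-(b)\ge0\Big\},\qquad p^+(b)=P^*\Big\{\sum_i(S_i^*-S_i)\psi_i^+(b)\le0\Big\}.$$

The confidence limits are

$$\hat\theta_L=\inf\{\gamma^{\sf T}b:\ b\in\widehat{\mathcal B},\ p^-(b)>\alpha-1/n\},\qquad \hat\theta_U=\sup\{\gamma^{\sf T}b:\ b\in\widehat{\mathcal B},\ p^+(b)>\alpha-1/n\}.$$

**Remark 3.** Worst-case imputation in randomization tests is used by Li et al. (2025). Restriction to a preliminary confidence set follows Berger & Boos (1994), and adaptation from a small pilot sample follows Bickel (1982).

### 2.3 Finite Sample and Asymptotic Properties

For a given law of the observed data, let $\mathcal B_I$ be the set of $b\in\mathcal B$ for which model (1) can generate that law. Let $\theta_L$ and $\theta_U$ be the infimum and supremum of $\gamma^{\sf T}b$ over $\mathcal B_I$.

**Theorem 1.** *For every law in model (1) and every $n\ge1/\alpha$,*

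$$P(\hat\theta_L>\theta_L)\le\alpha,\qquad P(\hat\theta_U<\theta_U)\le\alpha.$$

*In particular, $[\hat\theta_L,\hat\theta_U]$ covers $\theta$ with probability at least $1-2\alpha$. For a fixed law, $\hat\theta_L\ge\theta_L-o_p(1)$ and $\hat\theta_U\le\theta_U+o_p(1)$.*

Theorem 1 gives no rate when the identified interval is short or is a single point. We now determine the best possible precision. The setting reflects two kinds of event in CKD. Kidney failure may be frequent, but it follows a low GFR. Sudden events can strike any patient, but they are uncommon in trials that need a surrogate.

Fix a law $F$ for $W$, a value $\beta_0$, and measurable functions $c_{ak}(\bar w_k)\in[0,\infty]$ for $a=0,1$ and $k<K$. Let $\delta_n\to0$ with $(\sqrt n\,\delta_n)^{-1}\to\kappa\in[0,\infty)$, and put $V=Y-A\Phi\beta_0$. A sequence of laws $P_n$ in model (1), with parameters $(F_n,\beta_n)$, is *admissible* if $\|F_n-F\|_{TV}+|\beta_n-\beta_0|=O(\delta_n)$ and

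$$P_n\Big[\big\{P_n(L=k\mid\bar V_k,A)-\delta_nc_{Ak}(\bar V_k)\big\}_+\Big]=o(\delta_n),\qquad k<K. \tag{5}$$

Here $P_n[\cdot]$ denotes expectation. Condition (5) limits how many patients with a given history are lost. It does not restrict which ones, so the choice may depend on their entire future.

Put $c_k=(c_{0k}+c_{1k})/2$ and $G_k=\{c_k<\infty\}$. The complements of the $G_k$ form the *risk zone*, where (5) imposes nothing. Let $\tau$ be the first $k<K$ with $\bar W_k\notin G_k$, and let $\tau=K$ if there is none.

Write $E$ and $\|\cdot\|$ for expectation and $L^2$ norm under $F$, and $E_k$ for expectation given $\bar W_k$. For $X\in L^2(F)$, put $X_K=X$. For $k=K-1,\dots,0$, obtain $X_k$ by clipping $X_{k+1}$ to the interval $[\underline x_k,\overline x_k]$, depending on $\bar W_k$, that solves

$$E_k(X_{k+1}-\overline x_k)_+=c_k=E_k(\underline x_k-X_{k+1})_+. \tag{6}$$

There are two boundary cases. If $c_k\ge E_k(X_{k+1}-E_kX_{k+1})_+$, set both limits equal to $E_kX_{k+1}$. Otherwise, if $c_k=0$, set them to $\mp\infty$. We call $\mathcal WX=X_0$ the *backward Winsorization* of $X$.

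Let $s$ be the likelihood score at $h=0$ of the family $W+\Phi h$, and define

$$r(x)=\sup\{\gamma^{\sf T}h:\ \|\mathcal W(h^{\sf T}s)\|\le x\},\qquad r^*=r(\kappa z\sigma). \tag{7}$$

**Theorem 2.** *Assume conditions (C1)–(C3) in the Appendix. Then $r^*<\infty$ and the following hold.*

*(a) Let $[\theta_L',\theta_U']$ be any interval such that $P_n(\theta_L'>\gamma^{\sf T}\beta_n)$ and $P_n(\theta_U'<\gamma^{\sf T}\beta_n)$ are at most $\alpha+o(1)$ along every admissible sequence. It may depend on $F$, $\beta_0$, the $c_{ak}$ and $\delta_n$. For every $0<r<r^*$ there is an admissible sequence with*

$$\liminf_n P_n(\theta_U'-\theta_L'\ge2r\delta_n)>0.$$

*(b) Along every admissible sequence, the interval of Section 2.2 satisfies*

$$\hat\theta_U-\hat\theta_L\le2\delta_n\{r^*+o_p(1)\}.$$

The conditions ask for finite Fisher information, a closed risk zone with locally bounded $c_k$ outside it, and enough visits before entry to that zone to determine $\beta$. The proofs are in the Appendix.

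**Remark 4.** Termination after visit $k$ can conceal any change in the conditional law of the future that moves a limited amount of probability. Step $k$ of (6) removes the part of the score that can be concealed in this way. What remains is the signal that no mechanism can hide. Adaptation to the size of an unknown bias is usually impossible (Armstrong & Kolesár, 2021). It is possible here because the patients who could cause the bias are visible in the data.

## 3 The Efficiency Bound in Two Settings

Suppose first that events occur only in the risk zone. An example is kidney failure that occurs only after a visit with GFR below some unknown level.

**Corollary 1.** *Assume (C1)–(C3), $c_{ak}\in\{0,\infty\}$ and $\delta_n=n^{-1/2}$. Then*

$$r^*=z\sigma(\gamma^{\sf T}I_\tau^{-1}\gamma)^{1/2},\qquad I_\tau=E\{(E_\tau s)(E_\tau s)^{\sf T}\}.$$

*Proof.* Step $k$ leaves $X_{k+1}$ unchanged on $G_k$, and replaces it by $E_kX_{k+1}=E_kX$ elsewhere. Hence $\mathcal WX=E_\tau X$. The constraint set in (7) is $\{h^{\sf T}I_\tau h\le x^2\}$, which is bounded by Lemma 3 below. Maximizing $\gamma^{\sf T}h$ over it gives the formula. ∎

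The matrix $I_\tau$ is the Fisher information in the marker up to its first entry into the risk zone. The interval recovers all of it, whatever fraction of patients then fail and however their failure depends on treatment and frailty.

Suppose next that events can occur after any history, and that the marker follows a Gaussian linear mixed model. Write $[y]_x$ for $y$ clipped to $[-x,x]$.

**Corollary 2.** *Given $W_0$, let $(W_1,\dots,W_K)$ be normal with a fixed nonsingular covariance matrix. Let the $c_k$ be positive finite constants, and put $\Delta_k=(E_k-E_{k-1})h^{\sf T}s$. Then*

$$\mathcal W(h^{\sf T}s)=\Big[\Delta_1+\big[\Delta_2+\dots+[\Delta_K]_{x_{K-1}}\cdots\big]_{x_1}\Big]_{x_0},$$

*where $x_k$ is the smallest $x\ge0$ such that the quantity being clipped has expected excess over $x$ at most $c_k$.*

*Proof.* The $\Delta_k$ are centered normal variables, each independent of the past. By backward induction, $X_{k+1}-E_kh^{\sf T}s$ is symmetric and independent of $\bar W_k$. The limits in (6) are therefore $E_kh^{\sf T}s\pm x_k$. Finally, $E_0s=0$. ∎

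For $K=1$ this is Huber's function. In this setting $r(0)>0$, because for small $h$ we have $E_0(h^{\sf T}s)_+\le c_0$, and then $\mathcal W(h^{\sf T}s)=0$ by Lemma 1. Root-$n$ length can therefore be guaranteed exactly when the allowed number of sudden events is $O(\sqrt n)$.

## 4 Discussion

Randomization and the additive model of Wang et al. (2024) suffice for valid and efficient inference on GFR slope. Precision is governed by the marker history before patients enter the risk zone and by the rate of events outside it. A large total number of events need not prevent root-$n$ inference.

The results have limitations. They assume a fixed visit schedule, independent randomization and a shift between arms, and they do not cover averages of heterogeneous effects. Optimality is in the minimax sense among intervals that control each tail. If sudden events are common the interval need not shrink to a point. No valid method avoids this, because any interval that controls both tails must cover $[\theta_L,\theta_U]$ with probability at least $1-2\alpha$.

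The dictionary was chosen for generality, and we have not studied its numerical performance. The coverage proof applies to any summary chosen from the pilot sample. In practice one could apply (6) to a fitted mixed model, and misspecification would affect only the length.

## Appendix

Theorem 2 uses the following regularity conditions.

**(C1)** $\beta_0$ is interior to $\mathcal B$. The law $F$ has a density $f$ with respect to $\mu$, the product of the law of $W_0$ and Lebesgue measure on $\mathbb R^K$. For some $s\in L^2(F)^p$,

$$\sqrt{f(\cdot-\Phi h)}=\sqrt f\,(1+h^{\sf T}s/2)+o(|h|)\quad\text{in }L^2(\mu).$$

**(C2)** Each $G_k$ is open, and $c_k$ is bounded on its compact subsets.

**(C3)** The vectors $\phi_k$ with $F(\tau\ge k)>0$ span $\mathbb R^p$.

For a summary $\psi$ define

$$M(h)=E\psi(W+\Phi h),\qquad\Gamma=E(\psi s),\qquad B(\psi)=\sum_{k<K}E\{c_k(u_k-\ell_k)\}.$$

Brackets may be infinite for $k<K$, and $0\cdot\infty=0$. A summary is *safe* if, for each $k<K$, the width $u_k-\ell_k$ vanishes outside a compact subset of $G_k$. Constants $C$ do not depend on $n$ or $j$.

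For bounded $\psi$, (C1) gives $\nabla M(h)=E\{\psi(W+\Phi h)s(W)\}$. Taking $\psi$ to depend only on $W_0$ shows that $E_0s=0$. Since $\psi_j$ is 1-Lipschitz,

$$|M_j(h)-M_j(0)-\Gamma_j^{\sf T}h|\le C|h|^2. \tag{A.1}$$

The first lemma extends the description of clipping as a projection (Rieder, 2000). Its backward pass is analogous to the composition of proximal maps on a tree in Jenatton et al. (2011).

**Lemma 1.** *Let $\mathcal H$ be the convex set of sums $\sum_{k<K}\xi_k$ with $\xi_k\in L^2(F)$, $E_k\xi_k=0$ and $E_k(\xi_k)_+\le c_k$. For every square integrable summary $\psi$,*

$$E(\xi\psi)\le B(\psi)\quad\text{for all }\xi\in\mathcal H. \tag{A.2}$$

*For $X\in L^2(F)$, the nearest point of $\mathcal H$ is $X-\mathcal WX$. The function $\psi=\mathcal WX$ has brackets with $u_k=\ell_k$ off $G_k$ and*

$$E(X\psi)=\|\psi\|^2+B(\psi). \tag{A.3}$$

*Proof.* The positive and negative parts of $\xi_k$ have the same conditional mean, which is at most $c_k$. Hence $E_k(\xi_k\psi)\le c_k(u_k-\ell_k)$, and (A.2) follows.

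Compute (6) with regular conditional laws, setting both limits to zero on the null set where the conditional mean does not exist. The clipping interval contains $E_kX_{k+1}$, so $X_k\in L^2(F)$. The variables $\xi_k=X_{k+1}-X_k$ satisfy the constraints defining $\mathcal H$, and they sum to $X-\psi$.

Define brackets for $\psi$ by (3), using the intervals $[\underline x_k,\overline x_k]$. Then $\psi=u_k$ where $\xi_k>0$, and $\psi=\ell_k$ where $\xi_k<0$. Also $E_k(\xi_k)_+=c_k$ unless $u_k=\ell_k$. Therefore $E_k(\xi_k\psi)=c_k(u_k-\ell_k)$, which gives (A.3).

Together, (A.2) and (A.3) give $E[\{\xi-(X-\psi)\}\psi]\le0$ for all $\xi\in\mathcal H$. This characterizes the nearest point. ∎

Thus $\|\mathcal WX\|$ is the distance from $X$ to a convex set containing zero. It is convex in $X$, and $\|\mathcal WX\|^2/2$ is differentiable with gradient $\mathcal WX$.

**Lemma 2.** *Let $\psi$ be a summary with bounded brackets, and let $\mu_k$ be finite measures on $\mathbb R^{d+k}$. There are positive multiples $\psi'$ of dictionary summaries whose brackets converge to $\ell_k,u_k$ in $L^2(\mu_k)$ for all $k$. Widths that vanish identically can be kept zero. If (C2) holds and $u_k=\ell_k$ off $G_k$, the $\psi'$ can also be taken safe, with $\limsup B(\psi')\le B(\psi)$.*

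*Proof.* Formula (3) with $m_k=(u_k+\ell_k)/2$ and $\nu_k=(u_k-\ell_k)/2$ returns the given brackets. Replacing these functions by $m_k',\nu_k'$ changes the $k$th brackets by at most

$$\sum_{l\le k}\big(|m_l'-m_l|+|\nu_l'-\nu_l|\big).$$

Elementary functions are dense in $L^2$ of any finite Borel measure, and nonnegative ones approximate nonnegative functions. Approximate $m_l,\nu_l$ with respect to the sum of the $\bar w_l$-marginals of the $\mu_k$, $k\ge l$. Take $\nu_l'=0$ if $\nu_l\equiv0$.

For the last claim, first replace $\nu_k$ by $\nu_k1_H$, with $H$ a large compact subset of $G_k$. Approximate this function, also in $L^2(F)$, by elementary functions supported in a fixed compact neighborhood of $H$ inside $G_k$. On that neighborhood $c_k$ is bounded, so $E(c_k\nu_k')\to E(c_k\nu_k1_H)$. Since $u_k'-\ell_k'\le2\nu_k'$, the claim follows. ∎

**Lemma 3.** *Assume (C1)–(C3).*

*(a) For each $h\ne0$ there is a safe $\psi_j$ with $\Gamma_j^{\sf T}h>0$ and $M_j(h)>M_j(0)$, whose widths are invariant under the shift $\Phi h$. Consequently there are $\eta>0$ and a finite set $\mathcal J$ of safe indices with $\max_{j\in\mathcal J}\Gamma_j^{\sf T}h\ge\eta|h|$ for all $h$.*

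*(b) The constraint set in (7) is compact. For all $x\ge0$ and $r>r(x)$ there is $\lambda\ge0$, supported on finitely many safe indices, such that*

$$\sum_j\lambda_j\Gamma_j=\gamma,\qquad B(\psi_\lambda)+x\|\psi_\lambda\|<r.$$

*Proof.* (a) Let $k$ be the first visit with $\phi_k^{\sf T}h\ne0$. By (C3), the open set of histories $\bar w_{k-1}$ with $\tau\ge k$ contains a compact set $H$ of positive probability. Take

$$\psi(w)=\operatorname{sign}(\phi_k^{\sf T}h)\,1_H(\bar w_{k-1})\tanh w_k.$$

For $l\ge k$ let both brackets equal $\psi$. For $l<k$ let $u_l=-\ell_l$ be the indicator of the projection of $H$, which is a compact subset of $G_l$.

The function $t\mapsto M(th)$ has positive derivative, so $\Gamma^{\sf T}h>0$ and $M(h)>M(0)$. Apply Lemma 2 with $\mu_K$ the sum of the laws of $W$ and $W+\Phi h$. A close safe approximation keeps both inequalities. Its widths vanish from visit $k$ on, and the shift does not affect earlier visits. Compactness of the unit sphere gives $\mathcal J$.

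(b) Lemma 1 gives $\Gamma_j^{\sf T}h\le\|\mathcal W(h^{\sf T}s)\|+B(\psi_j)$, and $B(\psi_j)<\infty$ for safe $j$. By (a), the closed constraint set is bounded. Hence $r(x)$ is finite and right-continuous at zero, and it suffices to treat $x>0$.

Let $h^*$ attain $r(x)$ and put $\psi^*=\mathcal W(h^{*\sf T}s)$. The constraint holds strictly at $h=0$, and $\gamma\ne0$. The Lagrange conditions therefore give $t>0$ with $\gamma=tE(\psi^*s)$ and $\|\psi^*\|=x$. By (A.3),

$$r(x)=tE(\psi^*h^{*\sf T}s)=x\|t\psi^*\|+B(t\psi^*).$$

Truncate $t\psi^*$ and its brackets at a large constant, which does not increase $B$, and apply Lemma 2. This gives a safe summary with $\Gamma$ arbitrarily near $\gamma$, for which $B+x\|\cdot\|$ exceeds $r(x)$ by arbitrarily little. By (a), the convex hull of $\{\Gamma_j:j\in\mathcal J\}$ contains the ball of radius $\eta$. Adding a small nonnegative combination of these summaries makes $\Gamma=\gamma$ exactly. ∎

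### Proof of Theorem 1

*Coverage of $\theta$.* By (2) and Hoeffding's inequality given the $W_i$, each constraint of Step 1 fails at $\beta$ with probability at most $n^{-2}$. Hence $P(\beta\notin\widehat{\mathcal B})\le1/n$.

The difference $S_i^*-S_i$ is nonpositive for treated patients and nonnegative for controls. Therefore

$$(S_i^*-S_i)\psi_i^-(\beta)\ge(S_i^*-S_i)\psi_{\hat\lambda}(W_i).$$

So $p^-(\beta)$ is at least the complete-data randomization p-value, which is valid given the pilot sample and the $W_i$. The same holds for $p^+(\beta)$. Each limit thus misses $\theta$ with probability at most $\alpha$.

*The identified set.* We claim that

$$\mathcal B_I=\{b\in\mathcal B:\ P[U_j^-(b)]\le0\text{ for all }j\}. \tag{A.4}$$

Inclusion of $\mathcal B_I$ in the right side follows from (2). Conversely, take $b\in\mathcal B\setminus\mathcal B_I$, and let $Q_a$ be the law of the record in arm $a$ after subtracting $a\Phi b$. Call two records compatible if one is an initial segment of the other. This is a closed relation.

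No coupling of $Q_0$ and $Q_1$ is supported on compatible pairs. Otherwise we could let $W$ be the longer record padded with zeros, draw $A$ independently, and let $L$ be the last visit of the record for arm $A$. This would put $b$ in $\mathcal B_I$.

Strassen (1965, Theorem 11) shows that a coupling supported on a closed relation between Polish spaces exists if $Q_1(H)\le Q_0(H')$ for every open $H$, where $H'$ is the set of points related to some point of $H$. Some $H$ therefore violates this inequality. By inner regularity we may take it compact, and then $H'$ is closed.

Let $\ell_k$ indicate that the record $(k,\bar w_k)$ has an initial segment in $H$, and let $u_k$ indicate that it lies in $H'$. These are the brackets of a summary with $P[U^-(b)]\ge Q_1(H)-Q_0(H')>0$. By Lemma 2 some dictionary summary also has $P[U_j^-(b)]>0$. This proves (A.4).

*Conclusion.* By (A.4), $\mathcal B_I$ is compact. Its extreme values $\theta_L$ and $\theta_U$ are therefore the true values of $\theta$ under laws that give the same observed data. Applying the coverage statement to those laws gives the two inequalities.

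Each $U_j^-$ is Lipschitz in $b$ with a deterministic constant. By (A.4) and the law of large numbers, every $b\notin\mathcal B_I$ has a neighborhood that misses $\widehat{\mathcal B}$ with probability tending to one. Compactness of $\mathcal B$ gives the last assertion. ∎

### Proof of Theorem 2(a)

Subtracting $A\Phi\beta_0$ from the data, we assume from now on that $\beta_0=0$, so that $V=Y$. Write $\delta=\delta_n$. Finiteness of $r^*$ is in Lemma 3.

Choose $h$ with $\gamma^{\sf T}h>r$ such that $\psi=\mathcal W(h^{\sf T}s)$ satisfies $\|\psi\|<\kappa z\sigma$ if $\kappa>0$, and $\psi=0$ if $\kappa=0$. Strict inequality is obtained by shrinking $h$ slightly and using convexity. We construct two admissible sequences $P_n^\pm$ with parameters $\pm\delta h$.

*Marker laws.* By Lemma 1, $h^{\sf T}s=\psi+\sum_k\xi_k$. Choose weights $\omega_{ak}(\bar w_k)\ge0$ with $\omega_{0k}+\omega_{1k}=1$ and

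$$e_{ak}:=2\omega_{ak}E_k(\xi_k)_+\le c_{ak}.$$

Put

$$\xi_{1k}=\omega_{1k}\xi_k,\quad\xi_{0k}=-\omega_{0k}\xi_k,\quad\chi_1=\pi_0\psi,\quad\chi_0=-\pi_1\psi,\quad\zeta_a=\chi_a+\sum_k\xi_{ak}.$$

Then $\zeta_1-\zeta_0=h^{\sf T}s$ and $E_0\zeta_0=0$. Let the marker densities in the two arms be

$$f_0^\pm=\frac{f\,(1\pm\delta\zeta_0/2)^2}{1+\delta^2\|\zeta_0\|^2/4},\qquad f_1^\pm=f_0^\pm(\cdot\mp\delta\Phi h).$$

These satisfy model (1), and all four have the same baseline marginal. By (C1) and continuity of translation in $L^2(\mu)$,

$$\sqrt{f_a^\pm}=\sqrt f\,(1\pm\delta\zeta_a/2)+o(\delta)\quad\text{in }L^2(\mu). \tag{A.5}$$

In particular, they are within $O(\delta)$ of $F$ in total variation.

*Termination mechanisms.* Let $\Omega_n$ be the set where $f>0$, all four densities are at least $f/2$, and $\sum_k|\xi_k|\le1/(8\delta)$. Then $F(\Omega_n)\to1$.

Start from the two functions $2(\pm\xi_{ak})_+1_{\Omega_n}$. Given $\bar W_k$, scale down the one with the larger conditional mean so that the two means agree. Call the results $g_{ak}^\pm$. Both conditional means before scaling tend to $e_{ak}$ in probability. Dominated convergence then gives $g_{ak}^\pm\to2(\pm\xi_{ak})_+$ in $L^2(F)$. Define

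$$P_n^\pm(L=k\mid Y,A=a)=\delta fg_{ak}^\pm/f_a^\pm,\qquad k<K.$$

These probabilities sum to at most $1/2$.

Let a subscript $(k)$ denote the marginal density of $\bar Y_k$. Records with $L=k<K$ have subdensity $\delta f_{(k)}E_kg_{ak}^\pm$ in arm $a$, which is the same for both signs. Since $E_kg_{ak}^\pm\le e_{ak}\le c_{ak}$, the excess in (5) for arm $a$ is at most

$$\delta E\big\{e_{ak}\,(1-f_{a,(k)}^\pm/f_{(k)})_+\big\}=o(\delta),$$

by dominated convergence. Both sequences are therefore admissible.

Complete records have subdensity $q_a^\pm=f_a^\pm-\delta f\sum_kg_{ak}^\pm$. The ratio $\sqrt f/(\sqrt{f_a^\pm}+\sqrt{q_a^\pm})$ is bounded on $\Omega_n$ and tends to $1/2$ in $F$-probability. With (A.5), this gives

$$\sqrt{q_a^\pm}=\sqrt f\,\Big\{1+\frac\delta2\Big(\pm\chi_a-\sum_k|\xi_{ak}|\Big)\Big\}+o(\delta)\quad\text{in }L^2(\mu). \tag{A.6}$$

*Distance between the two trials.* Let $T_n$ be the total variation distance between the two laws of the observed sample.

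Suppose $\kappa>0$. Condition on the incomplete records, which have the same law under both signs. The remaining $n\{1-o_p(1)\}$ records are independent with density proportional to $\pi_aq_a^\pm$. By (A.6), these are perturbations of $\pi_af$ of order $n^{-1/2}$ that are differentiable in quadratic mean. Their scores differ by $2\chi_A/\kappa$, whose norm is $2\|\psi\|/(\kappa\sigma)$.

For such a perturbation with score $g$, the log likelihood ratio equals $n^{-1/2}\sum_ig_i-\operatorname{var}(g)/2+o_p(1)$ (van der Vaart & Wellner, 1996, Lemma 3.10.11). The two likelihood ratios therefore converge jointly to lognormal variables with mean one. With $\mathcal N$ the standard normal distribution function, it follows that

$$T_n\to2\mathcal N\{\|\psi\|/(\kappa\sigma)\}-1<1-2\alpha.$$

Suppose $\kappa=0$. Then $\chi_a=0$, and (A.6) gives $\int|q_a^+-q_a^-|\,d\mu=o(\delta)$. Under each sign, reassign the mass $(q_a^\pm-q_a^\mp)_+$ from $L=K$ to $L=0$. This preserves (5). The subdensities $q_a^\pm$ have equal baseline marginals, so the two reassigned masses do too. The observed laws now coincide, and $T_n=0$.

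*Conclusion.* Under $P_n^+$, the event $\theta_U'\ge\delta\gamma^{\sf T}h$ has probability at least $1-\alpha-o(1)$. By validity under $P_n^-$, the event $\theta_L'\le-\delta\gamma^{\sf T}h$ has $P_n^+$-probability at least $1-\alpha-T_n-o(1)$. Both occur with probability at least $1-2\alpha-T_n-o(1)$, which has a positive limit. ∎

### Proof of Theorem 2(b)

Fix an admissible sequence and $r>r^*$. Let $\lambda^\circ$ be given by Lemma 3(b) with $x=\kappa z\sigma$. It suffices to bound the length by $2r\delta+o_p(\delta)$. Note that $\delta\ge C^{-1}n^{-1/2}$.

*Bracket widths.* Let $B_{nj}=P_n[\widehat B_j(\beta_n)]$. Let $\omega_j(\rho)$ be the probability that a patient's two brackets for $\psi_j$ differ for some $b$ with $|b-\beta_n|\le\rho$.

Fix a safe $j$. For $b$ near zero, the brackets can differ only if $L=k<K$ and $\bar Y_k$ lies in a fixed compact subset of $G_k$. The law of $Y$ in each arm tends to $F$ in total variation. Hence (5) and (C2) give

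$$\omega_j(\rho)=O(\delta)\ \text{ for some fixed }\rho>0,\qquad B_{nj}\le\delta\{B(\psi_j)+o(1)\}. \tag{A.7}$$

For every $j$, $\widehat B_j(\beta_n)$ is an average of bounded nonnegative terms. On a sample of size $N$ its standard deviation is therefore at most

$$C(B_{nj}/N)^{1/2}\le C(B_{nj}+\delta)(N\delta)^{-1/2}. \tag{A.8}$$

*Linearization.* For every $j$, every $\rho\le1$ and a sample of size $N$,

$$P_n\Big[\sup_{|b-\beta_n|\le\rho}\big|U_j^\circ(b)-U_j^\circ(\beta_n)-\Gamma_j^{\sf T}(\beta_n-b)\big|\Big]\le C\rho\,(N^{-1/2}+\rho+\delta). \tag{A.9}$$

The first term is the maximal inequality for a class that is Lipschitz in a $p$-dimensional parameter and has envelope $C\rho$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The second comes from (A.1), and the third from replacing $F_n$ by $F$.

A patient whose brackets agree throughout the ball contributes the same increment to $U_j^\pm$ as to $U_j^\circ$. Any other patient contributes at most $C\rho/N$ to each. Hence

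$$\text{(A.9) holds for }U_j^\pm,\text{ with }C\rho\,\omega_j(\rho)\text{ added to its right side.} \tag{A.10}$$

*Localization.* For $b\in\mathcal B\setminus\{0\}$, take $j$ from Lemma 3(a) with $h=-b$. Its widths at $b$ equal its widths at zero, so $P_n[U_j^-(b)]\to M_j(h)-M_j(0)>0$. As in the proof of Theorem 1, $\widehat{\mathcal B}$ lies in any given neighborhood of zero with probability tending to one.

On a small such neighborhood, (A.1), (A.7) and the same maximal inequality give, uniformly in $b$ and $j\in\mathcal J$,

$$U_j^-(b)\ge\Gamma_j^{\sf T}(\beta_n-b)-C|b-\beta_n|^2-O_p(\delta+n^{-1/2}).$$

Maximize over $\mathcal J$ and use Lemma 3(a). The same argument applies to the pilot set, which is nonempty with probability at least $1-1/m$. We obtain

$$\sup_{b\in\widehat{\mathcal B}}|b-\beta_n|=O_p\{\delta+(\log n/n)^{1/2}\},\qquad|\tilde\beta-\beta_n|=O_p\{\delta+(\log m/m)^{1/2}\}. \tag{A.11}$$

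By passing to subsequences, it suffices to treat two cases.

*Case 1: $\delta>n^{-1/2}\log n$.* Here Step 1 suffices. Its threshold is $o(\delta)$ and the dictionary is closed under negation. For all $b,b'\in\widehat{\mathcal B}$, we therefore have $U_{\lambda^\circ}^-(b)\le o(\delta)$ and $U_{\lambda^\circ}^+(b')\ge-o(\delta)$. By (A.11), both points are within $O_p(\delta)$ of $\beta_n$. Linearize by (A.10) and subtract:

$$\gamma^{\sf T}(b'-b)\le2\widehat B_{\lambda^\circ}(\beta_n)+o_p(\delta)\le2r\delta+o_p(\delta).$$

The last step uses (A.7) and (A.8), and the bound is uniform in $b,b'$.

*Case 2: $\delta\le n^{-1/2}\log n$.* Call a quantity *small* if it is $O_p(n^{-\iota})$ for some $\iota>0$. The moment bounds above are uniform in $j$. Summing them over $j\le J$, or multiplying by powers of $\log n$, thus preserves smallness. The statements below hold with probability tending to one.

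By (A.11), $|\tilde\beta-\beta_n|\le n^{-3/8}\log n\le\epsilon/2$. Hoeffding's inequality, with $m\epsilon^2\ge n^{1/4}$, then shows that every retained $j$ has $\omega_j(\epsilon/2)\le2\epsilon$. By (A.7), each fixed safe $j$ is retained. We have three estimates, uniformly over retained $j$.

(i) $\widehat\Gamma_j-\Gamma_j$ is small. Indeed, unresolved patients change the difference quotient by at most $C\epsilon$, and (A.9) with $\rho=2\epsilon$ handles the complete-data quotient.

(ii) The pilot value $\widehat B_j(\tilde\beta)$ and the main-sample value $\widehat B_j(\beta_n)$ each differ from $B_{nj}$ by a small multiple of $B_{nj}+\delta$. This follows from (A.8), since $m\delta\ge C^{-1}n^{1/4}$, and from the pilot bound

$$|\widehat B_j(\tilde\beta)-\widehat B_j(\beta_n)|\le C\epsilon|\tilde\beta-\beta_n|\le Cn^{-5/8}\log n.$$

(iii) In either sample, $\operatorname{ave}_i\psi_{\lambda,i}^\pm(b)^2-\|\psi_\lambda\|^2$ is small, uniformly over $|b-\beta_n|\le\epsilon/2$ and the $\lambda$ allowed in (4). Indeed, $|\psi_{j,i}^\pm(b)-\psi_j(W_i)|\le C\epsilon$ except for a small fraction of patients. Also, each empirical product moment of the $\psi_j(W_i)$ has mean absolute error at most $C(m^{-1/2}+\delta)$.

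By (i), the convex hull of $\{\widehat\Gamma_j:j\in\mathcal J\}$ contains the ball of radius $\eta/2$. Adding nonnegative $o_p(1)$ weights on $\mathcal J$ therefore makes $\lambda^\circ$ feasible in (4). By (ii), (iii), (A.7) and $n^{-1/2}=\delta\{\kappa+o(1)\}$, the optimal value satisfies

$$\widehat B_{\hat\lambda}(\tilde\beta)+z\sigma(\widehat V_{\hat\lambda}/n)^{1/2}\le r\delta+o_p(\delta). \tag{A.12}$$

By (i), $E(\psi_{\hat\lambda}s)-\gamma$ is small, so $\|\psi_{\hat\lambda}\|$ is bounded away from zero. The values $\psi_i^\pm(b)$ in Step 3 are bounded by $J$, and $\operatorname{var}(S_i^*)=\sigma^2$. By (iii) and the Berry–Esseen theorem, the standardized randomization distributions are within $O(J/\sqrt n)$ of the normal distribution function, uniformly over $\widehat{\mathcal B}$.

Let $b$ and $b'$ lie in the sets defining $\hat\theta_L$ and $\hat\theta_U$, respectively. Since $m/n\to0$, on the main sample

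$$U_{\hat\lambda}^-(b)\le\{z+o_p(1)\}\sigma(\widehat V_{\hat\lambda}/n)^{1/2},\qquad U_{\hat\lambda}^+(b')\ge-\{z+o_p(1)\}\sigma(\widehat V_{\hat\lambda}/n)^{1/2}.$$

Apply (A.10) with $\rho=n^{-1/2}\log^2n$ to all $j\le J$ with $\omega_j(\epsilon/2)\le2\epsilon$. By (A.11), this ball contains $\widehat{\mathcal B}$. Together with (i), this gives, uniformly over $\widehat{\mathcal B}$,

$$U_{\hat\lambda}^\pm(b)=U_{\hat\lambda}^\pm(\beta_n)+\gamma^{\sf T}(\beta_n-b)+o_p(\delta).$$

Subtract the two preceding inequalities. Then use (ii) to replace the main-sample value $\widehat B_{\hat\lambda}(\beta_n)$ by the pilot value, and apply (A.12):

$$\gamma^{\sf T}(b'-b)\le2\widehat B_{\hat\lambda}(\tilde\beta)+2z\sigma(\widehat V_{\hat\lambda}/n)^{1/2}+o_p(\delta)\le2r\delta+o_p(\delta).$$

The bound is uniform in $b$ and $b'$, and $r>r^*$ was arbitrary. ∎
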